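# One Fiber Sample for All Iterations: Coherence-Free and Optimal Target-Only Sampling for CP Alternating Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the alternating least squares optimization of the canonical polyadic decomposition (CPD-ALS) when the sampled rows are chosen from the target tensor alone. Fakih, Grigori and Pierce proved that, for an exactly decomposable target, $O\big(\frac{R\gamma}{\beta}(\ln\frac R\delta+\frac1{\epsilon\delta})\big)$ such rows solve one fixed subproblem to relative accuracy $1+\epsilon$ with probability $1-\delta$. Here $R$ is the rank, $\beta$ measures the quality of the sampling probabilities, and $\gamma$ is a coherence parameter of the current iterate that can be exponentially large in the order of the tensor.

We remove $\gamma$. Under the same hypotheses and sampling distribution, a different solver replaces $\gamma$ by $\min(\gamma,\kappa^2)$, where $\kappa$ is the condition number of the unfolded target, and replaces $1/\delta$ by $\ln(1/\delta)$. For an arbitrary target whose unfolding has rank at least $R$, a hybrid sample of $O(K\ln(1/\delta)/\epsilon)$ rows suffices, where $K\le R\kappa^2$ is an explicit function of the singular values. The order $K/\epsilon$ is optimal for every spectrum once $\epsilon$ is small, and the whole bound is optimal for spectra of rank $R$. Finally, one sample per mode, of size polynomial in $K$, $1/\epsilon$ and the order, makes every update of an arbitrarily long ALS run $(1+\epsilon)$-accurate, from any starting point.

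## I. Introduction

The canonical polyadic decomposition (CPD) approximates a tensor $\mathcal T\in\mathbb R^{n_1\times\dots\times n_N}$ by $R$ rank-one terms, stored in factor matrices $F_k\in\mathbb R^{n_k\times R}$. Alternating least squares (ALS) updates one factor at a time by solving
$$\min_{F}\|WF^T-T\|_F^2. \tag{1}$$
For mode $k$, the matrix $T\in\mathbb R^{m\times n}$ has the mode-$k$ fibers as its rows, so $n=n_k$ and $m=\prod_{j\ne k}n_j$. The matrix $W\in\mathbb R^{m\times R}$ is the Khatri–Rao product (KRP) of the other factors. Since $m$ grows exponentially with $N$, it is natural to use only $s\ll m$ rows.

Most methods choose the rows from $W$. Larsen and Kolda [2] use $\tilde O(R^{N-1}/(\epsilon\delta))$ rows, and Bharadwaj et al. [3] use $\tilde O(R/(\epsilon\delta))$. For a general design, Chen and Price [4] reach $O(R/\epsilon)$ at constant $\delta$. All of these must return to the tensor whenever $W$ changes. Recently, Fakih, Grigori and Pierce [1] proposed choosing the rows from the target, so that the tensor can be discarded after sampling. Their main theorem is, to our knowledge, the only earlier relative-error guarantee for this kind of sampling.

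That theorem has three limitations. First, its sample size is proportional to $\gamma$, the largest ratio between the leverage scores of $W$ and those of the exact KRP $W^*$. This number is unknown when the sample is drawn, and for every target some iterate makes the bound exceed $m$. Second, the target must have an exact rank-$R$ decomposition. Finally, $W$ must be independent of the sample, which is false once ALS reuses it.

In this work we address all three. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $T$, assume $\sigma_R>0$, and define
$$\kappa=\frac{\sigma_1}{\sigma_R},\qquad \lambda=\min_{0\le h<R}\frac1{R-h}\sum_{a>h}\sigma_a^2,\qquad K=\frac{\|T\|_F^2}{\lambda}. \tag{2}$$
Up to absolute constants, the results compare as follows.

| Result | Target | Number of rows | Valid for |
|---|---|---|---|
| [1, Thm. IV.6] | exact | $\frac{R\gamma}{\beta}\big(\ln\frac R\delta+\frac1{\epsilon\delta}\big)$ | one fixed $W$ |
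| Theorem IV.4 (same sampling) | exact | $\frac{R\min(\gamma,\kappa^2)}{\beta}\big(\ln\frac R\delta+\frac1\epsilon\ln\frac1\delta\big)$ | one fixed $W$ |
| Theorem IV.7 | rank $\ge R$ | $\frac K\epsilon\ln\frac1\delta$ | one fixed $W$ |
| Proposition IV.8 | rank $R$ | $\frac K\epsilon\big(NR^2\ln(NR)+\ln\frac1\delta\big)$ | a whole ALS run |
| Proposition IV.8 | rank $\ge R$ | $\frac K\epsilon\big(\frac{NR^2}{\epsilon}\ln(NR)+\ln\frac1\delta\big)$ | a whole ALS run |

Theorem IV.9 gives the matching lower bounds. For well-conditioned targets $K=O(R)$, so rows chosen without seeing $W$ attain the rate $R/\epsilon$ of [4].

The main idea is to reverse the regression. A sample drawn from $T$ may be poor for regressing $T$ on $W$, but it is always suitable for regressing $W$ on $T$. We use the reverse fit as a control variate for $W^TT$, and show that its residual is bounded by the residual of (1). Some change of solver is unavoidable: Section V shows that the usual sketched solution needs $\Omega(\gamma)$ rows even when $K=1$.

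## II. Preliminaries

We write $a_{i,:}$ for row $i$ of a matrix $A$, and $A^\dagger$ for its pseudoinverse. Throughout, $N\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/4]$. All implied constants are absolute.

### A. Alternating Least Squares Algorithm

The columns of a KRP $W=\bigodot_{j\neq k}F_j$ are the Kronecker products of corresponding columns of the factors. The Gram matrix $W^TW$ is the entrywise product of the matrices $F_j^TF_j$, so it is cheap to compute exactly.

Let $W^TW=Y\Lambda Y^T$ be a compact eigendecomposition, and put $\Gamma=Y\Lambda^{-1/2}$ and $U=W\Gamma$. Then $U$ is an orthonormal basis of the range of $W$, and $W^\dagger=\Gamma U^T$. Define
$$F_{opt}^T=W^\dagger T,\qquad \mathcal R^2=\|(I-UU^T)T\|_F^2,\qquad \|F\|_W=\|WF^T\|_F.$$

**Definition II.1.** A matrix $F$ is *$\epsilon$-accurate* if $\|F-F_{opt}\|_W^2\le\epsilon\mathcal R^2$.

By Pythagoras, this is equivalent to $\|WF^T-T\|_F^2\le(1+\epsilon)\mathcal R^2$. If $W$ has full column rank, it also implies $\|F-F_{opt}\|_F^2\le\epsilon\mathcal R^2/\sigma_{\min}^2(W)$. These are the two conclusions of the theorem in [1].

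### B. Leverage Scores and the Spectrum of the Target

The leverage scores of $W$ are $l_i(W)=\|u_{i,:}\|^2$. When $T=W^*F^{*T}$, the parameter of [1] is $\gamma=\max_i l_i(W)/l_i(W^*)$, where $0/0=0$ and the value $\infty$ is allowed.

Let $r=\operatorname{rank}T$, let $v_1,\dots,v_r$ be the left singular vectors of $T$, and put $\tau_h=\sum_{a>h}\sigma_a^2$. For $r\ge R$ write $V=[v_1,\dots,v_R]$. Since $\tau_h\ge(R-h)\sigma_R^2+\tau_R$ for $h<R$, we have $\sigma_R^2+\tau_R/R\le\lambda\le\|T\|_F^2/R$. Together with $\|T\|_F^2\le R\sigma_1^2+\tau_R$, this gives
$$R\le K\le R\min\{\kappa^2,\ \|T\|_F^2/\tau_R\}.$$
If $r=R$, then $\lambda=\sigma_R^2$.

### C. Sampling and Median Selection

A *batch of size $b$* from a distribution $p$ on $[m]$ is the diagonal matrix $D=\frac1b\sum_{t=1}^b e_{i_t}e_{i_t}^T/p_{i_t}$, with the $i_t$ drawn independently from $p$. Suppose that $\|a_{i,:}\|\,\|c_{i,:}\|=0$ whenever $p_i=0$. Then, as in [5],
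$$\mathbb E\,A^TDC=A^TC,\qquad \mathbb E\|A^T(D-I)C\|_F^2\le\frac1b\sum_{p_i>0}\frac{\|a_{i,:}\|^2\|c_{i,:}\|^2}{p_i}. \tag{3}$$

Given points $x_1,\dots,x_L$ in a seminormed space, let $\rho_l$ be the smallest radius of a ball around $x_l$ that contains more than half of them. A *median* is a point $x_l$ minimizing $\rho_l$. The next lemma is standard [6].

**Lemma II.2.** If more than half of the $x_l$ lie within $\rho$ of $x$, then a median lies within $3\rho$ of $x$. If the $x_l$ are independent and $\mathbb E\|x_l-x\|^2\le\rho^2/8$, this hypothesis holds with probability at least $1-2^{-L/2}$.

*Proof.* Each point within $\rho$ of $x$ has $\rho_l\le2\rho$. The ball of a median therefore has radius at most $2\rho$, and it contains one of these points. For the second claim, each point is farther than $\rho$ from $x$ with probability at most $1/8$. At least half are that far with probability at most $2^L8^{-L/2}$. ∎

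We also use two published results.

* **Matrix Chernoff bound** [7]. If independent positive semidefinite $h\times h$ matrices have norm at most $\eta$ and their sum $H$ has mean $I$, then $\Pr[\lambda_{\min}(H)\le1/2]\le he^{-1/(8\eta)}$.
* **Warren's bound**, in the form of [8]. Any $M\ge d$ real polynomials of degree at most $g$ in $d$ variables realize at most $(8egM/d)^d$ sign vectors in $\{-,0,+\}^M$.

Several other ingredients have earlier sources. Our pivots come from the sampler of Dolbeault and Chkifa [9, Algorithm 4.1], which randomizes the barrier method of Batson, Spielman and Srivastava [10]. Our correction is a matrix version of the calibration estimator of survey sampling [11]. When $T$ is a single column, sampling from it alone to estimate an inner product is the estimator of Flammia and Liu [12]. Truncation to $O(R/\epsilon)$ singular values is familiar from projection-cost preservation [13], and medians were combined with Vapnik–Chervonenkis arguments in [14]. Sketches that mix rows can be made uniform over low-rank tensors with no dependence on $K$ [15]. They are not fiber samples, and our optimality statements do not concern them.

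## III. Calibrated Hybrid Method

For each mode we replace $T$ by a list of row-sparse *surrogates*, built before ALS starts. An update solves (1) exactly for each surrogate and returns a median of the solutions. In this section $r\ge R$.

### A. Samples from the Barrier Scheme

Let $x_i^T$ be row $i$ of $V$. Start with $B=2R\,I_R$ and an empty sampling matrix $S$, and repeat the following $4R$ times.

1. Set $C=B-I$, $\Delta=\operatorname{tr}C^{-1}-\operatorname{tr}B^{-1}$, and $w_i=x_i^T(\Delta^{-1}C^{-2}-C^{-1})x_i$.
2. Draw a pivot $i$ with probability proportional to $\max(w_i,0)$.
3. Set $B\leftarrow C+x_ix_i^T/w_i$, and append the row $e_i^T/\sqrt{2Rw_i}$ to $S$.

The matrix $Q=V(SV)^\dagger S$ regresses a vector on $V$ using only its pivot entries.

### B. Hybrid Sampling

Fix
$$b=\lceil1440K/\epsilon\rceil,\qquad q=\min\{r,\lceil288R/\epsilon\rceil\},$$
and let $\bar T$ be the rank-$q$ truncated SVD of $T$. Independently of $S$, draw a batch $D$ of size $b$ from $p_i=\|t_{i,:}\|^2/\|T\|_F^2$. The surrogate is
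$$\tilde T=D\bar T+Q^T(\bar T-D\bar T). \tag{4}$$
The second term is supported on the pivot rows, so $\tilde T$ has at most $b+4R=O(K/\epsilon)$ nonzero rows.

> **Algorithm 1.**
>
> *Preprocessing, once per mode.* Draw $L$ independent surrogates $\tilde T_1,\dots,\tilde T_L$ and store their nonzero rows. The tensor is not used again.
>
> *Update for a given $W$.* Compute $F_{(l)}^T=(W^TW)^\dagger W^T\tilde T_l$ for $l=1,\dots,L$. Return a median of the $F_{(l)}$ in $\|\cdot\|_W$.

### C. Computational Complexity

The SVD costs $O(mn^2)$ per mode. Evaluating the pivot rule directly costs $O(mR^3)$ per surrogate, and forming (4) costs a further $O(bRn)$. With $s=L(b+4R)$, the storage is $O(sn)$. An update reads $W^TW$ and at most $s$ rows of $W$. It costs
$$O\Big(sR(N+n)+R^2\sum_jn_j+R^3+L^2nR\Big),$$
which does not involve $m$.

## IV. Theoretical Guarantees

### A. Leverage Score Sampling

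We first keep the setting and the sampling distribution of [1], whose main result is the following.

**Theorem IV.1** (Theorem IV.6 in [1]). Let $T=W^*F^{*T}$ with $W^*\in\mathbb R^{m\times R}$ of rank $R$, and let $p_i\ge\beta\,l_i(W^*)/R$. Fix $W$, and draw
$$s\ge\frac{R\gamma}\beta\max\Big(\frac4{\delta\epsilon},\frac{144\ln(2R/\delta)}{\epsilon_0^2}\Big),\qquad\epsilon_0=1-\tfrac1{\sqrt2},$$
rows independently from $p$. With probability at least $1-\delta$, the solution of the rescaled sampled problem is $\epsilon$-accurate.

The following lemma takes over the role of $\gamma$. It bounds the residual of the reverse regression by that of (1).

**Lemma IV.2.** Let $r\ge R$. For every $W\in\mathbb R^{m\times R}$,
$$\|(I-VV^T)U\|_F^2\le2\mathcal R^2/\lambda.$$
Moreover, $\sigma_{q+1}^2\le\lambda R/q$ for every $q$ with $R\le q<r$.

*Proof.* Put $\pi_a=\min(1,\sigma_a^2/\lambda)$. We first show that $\sum_a\pi_a=R$. If $h$ attains the minimum in (2), then $\sum_a\pi_a\le h+\tau_h/\lambda=R$. Conversely, let $h'$ count the indices with $\sigma_a^2\ge\lambda$. If $h'\ge R$, the sum is at least $R$. Otherwise it equals $h'+\tau_{h'}/\lambda$, which is at least $R$ by (2).

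Let $c_a=\|U^Tv_a\|^2\in[0,1]$. Then $\mathcal R^2=\sum_a\sigma_a^2(1-c_a)$, and $\mathcal R^2\ge\tau_R$ by the Eckart–Young theorem. Since $\|U\|_F^2\le R$,
$$\|(I-VV^T)U\|_F^2\le\sum_{a\le R}(1-c_a)\le\sum_{a\le R}\pi_a(1-c_a)+\sum_{a\le R}(1-\pi_a).$$
The first sum on the right is at most $\mathcal R^2/\lambda$. The second equals $\sum_{a>R}\pi_a\le\tau_R/\lambda\le\mathcal R^2/\lambda$.

Finally, the $\pi_a$ are nonincreasing, so $\pi_{q+1}\le R/(q+1)<1$. Hence $\sigma_{q+1}^2=\lambda\pi_{q+1}\le\lambda R/q$. ∎

Next we give a high-probability form of sampled regression, which we will apply in both directions.

**Lemma IV.3.** Let $A\in\mathbb R^{m\times h}$ have orthonormal columns, with $\|a_{i,:}\|^2\le\mu p_i$ for all $i$. Let $C$ have $m$ rows, and put $X^*=A^TC$ and $\rho=\|C-AX^*\|_F^2$. From
$$O\Big(\mu\ln\frac h\delta+\frac\mu\epsilon\ln\frac1\delta\Big)$$
rows of $A$ and $C$ drawn independently from $p$, one can compute $X$ with $\|X-X^*\|_F^2\le\epsilon\rho$ with probability at least $1-\delta$.

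*Proof.* Let $L=\lceil\log_2(4/\delta)\rceil$. Take independent batches $D_1,\dots,D_L$ of size $b_1=\lceil288\mu/\epsilon\rceil$, and a further batch $D_0$ of size $b_0=\max\{b_1,\lceil8\mu\ln(2h/\delta)\rceil\}$. Define
$$X_0=(A^TD_0A)^\dagger A^TD_0C,\qquad X_t=X_{t-1}+A^TD_t(C-AX_{t-1}),$$
and return a median of $X_1,\dots,X_L$.

By the matrix Chernoff bound, the event $\mathcal G=\{A^TD_0A\succeq I/2\}$ has probability at least $1-\delta/2$. On $\mathcal G$,
$$X_0-X^*=(A^TD_0A)^{-1}A^T(D_0-I)(C-AX^*),$$
and for $t\ge1$,
$$X_t-X^*=A^T(D_t-I)(C-AX_{t-1}).$$
If $\rho=0$, all iterates are exact on $\mathcal G$. Otherwise put $y_t=9\|X_t-X^*\|_F^2/(\epsilon\rho)$. Using (3) and $\|C-AX_{t-1}\|_F^2=\rho+\|X_{t-1}-X^*\|_F^2$, we get
$$\mathbb E[y_0\mathbf 1_{\mathcal G}]\le\frac18,\qquad \mathbb E[y_t\mid D_0,\dots,D_{t-1}]\le\frac{9\mu}{\epsilon b_1}+\frac{\mu}{b_1}y_{t-1}\le\frac{\max(1,y_{t-1})}{16}.$$

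Let $\nu_t$ count the indices $1\le j\le t$ with $y_j>1$, and set $Z_t=16^{\nu_t}\max(1,y_t)\mathbf 1_{\mathcal G}$. Since $Z_t\le16^{\nu_{t-1}}(1+16y_t)\mathbf 1_{\mathcal G}$, we have $\mathbb EZ_t\le2\,\mathbb EZ_{t-1}$. Also $\mathbb EZ_0\le2$. Markov's inequality gives
$$\Pr[\mathcal G,\ \nu_L\ge L/2]\le2^{L+1}/4^L\le\delta/2.$$
When $\nu_L<L/2$, the first part of Lemma II.2 gives the claim. ∎

**Theorem IV.4.** Let $T$, $W$ and $p$ be as in Theorem IV.1, with $\kappa=\infty$ if $\operatorname{rank}T<R$. Given $W^TW$, $T^TT$ and
$$s=O\left(\frac R\beta\min\Big\{\gamma\ln\frac R\delta+\frac\gamma\epsilon\ln\frac1\delta,\ \ \ln\frac R\delta+\frac{\kappa^2}\epsilon\ln\frac1\delta\Big\}\right)$$
rows of $W$ and $T$ drawn independently from $p$, one can compute a solution that is $\epsilon$-accurate with probability at least $1-\delta$.

*Proof.* It suffices to find $X$ with $\|X-U^TT\|_F^2\le\epsilon\mathcal R^2$ and return $F^T=\Gamma X$. The sampled rows of $U=W\Gamma$ are available. For the first bound, apply Lemma IV.3 with $A=U$, $C=T$ and $\mu=\gamma R/\beta$.

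For the second bound we may assume $\operatorname{rank}T=R$. Then $T$ and $W^*$ have the same range, so
$$\|v_{i,:}\|^2\le Rp_i/\beta,\qquad\|t_{i,:}\|^2\le\sigma_1^2Rp_i/\beta.$$
The matrix $V^TT$ and the sampled rows of $V$ are obtained from $T^TT$ and the sampled rows of $T$. Apply Lemma IV.3 with $A=V$, $C=U$, $\mu=R/\beta$, accuracy $1$ and failure probability $\delta/2$. This uses $O(\frac R\beta\ln\frac R\delta)$ rows. On success, Lemma IV.2 shows that its output $M$ satisfies
$$\|U-VM\|_F^2\le2\|(I-VV^T)U\|_F^2\le4\mathcal R^2/\sigma_R^2.$$
Fix such an $M$. For fresh batches $D_l$ of size $\lceil288R\kappa^2/(\beta\epsilon)\rceil$, put
$$X_l=M^TV^TT+(U-VM)^TD_lT.$$
Then $X_l-U^TT=(U-VM)^T(D_l-I)T$, and (3) gives $\mathbb E\|X_l-U^TT\|_F^2\le\epsilon\mathcal R^2/72$. By Lemma II.2, a median of $\lceil2\log_2(2/\delta)\rceil$ of these matrices succeeds with probability at least $1-\delta/2$. ∎

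Up to a constant, this bound is never larger than that of Theorem IV.1. For $\kappa<\infty$ it stays finite even when $\gamma=\infty$.

### B. Theoretical Analysis for Hybrid Sampling

We now assume only $r\ge R$ and analyze Algorithm 1. The first lemma is essentially a case of [9, Theorem 1.1]. We include its proof for our choice of parameters.

**Lemma IV.5.** The pivot scheme is well defined, and every fixed matrix $Y$ with $m$ rows satisfies
$$\mathbb E\|(I-Q)Y\|_F^2\le5\|(I-VV^T)Y\|_F^2.$$

*Proof.* We show by induction that $B\succ0$ and $\operatorname{tr}B^{-1}=1/2$. This holds initially. It implies $B\succeq2I$, so $C\succ0$. The matrices $B$ and $C$ commute, and $C^{-1}=B^{-1}+C^{-1}B^{-1}$. Therefore
$$\Delta=\operatorname{tr}(C^{-1}B^{-1})>0,\qquad\operatorname{tr}C^{-2}=\Delta+\operatorname{tr}(C^{-2}B^{-1}).$$
By Cauchy–Schwarz, $\Delta^2\le\operatorname{tr}(B^{-1})\operatorname{tr}(C^{-2}B^{-1})\le\operatorname{tr}(C^{-2}B^{-1})$. Since $\sum_ix_ix_i^T=I$,
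$$\sum_iw_i=\frac{\operatorname{tr}C^{-2}}\Delta-\operatorname{tr}C^{-1}\ge1+\Delta-\operatorname{tr}C^{-1}=\frac12. \tag{5}$$
So a pivot with $w_i>0$ can be drawn. The Sherman–Morrison formula completes the induction:
$$\operatorname{tr}\big(C+x_ix_i^T/w_i\big)^{-1}=\operatorname{tr}C^{-1}-\frac{x_i^TC^{-2}x_i}{w_i+x_i^TC^{-1}x_i}=\operatorname{tr}C^{-1}-\Delta=\frac12.$$

After $4R$ steps, $B=2R(V^TS^TSV-I)\succ0$. Thus $\|(SV)^\dagger\|_2\le1$ and $QV=V$. By (5), each step adds at most $1/R$ in expectation to each diagonal entry of the diagonal matrix $S^TS$, so $\mathbb ES^TS\preceq4I$.

Put $Y^\perp=(I-VV^T)Y$. Then $(I-Q)Y=Y^\perp-QY^\perp$, and the two terms are orthogonal. Finally, $\mathbb E\|QY^\perp\|_F^2\le\mathbb E\|SY^\perp\|_F^2\le4\|Y^\perp\|_F^2$. ∎

**Lemma IV.6.** For every fixed $W\in\mathbb R^{m\times R}$, the surrogate (4) satisfies
$$\mathbb E\|U^T(\tilde T-T)\|_F^2\le\epsilon\mathcal R^2/72.$$

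*Proof.* Equation (4) gives $\tilde T-\bar T=(I-Q)^T(D-I)\bar T$. With $Z=(I-Q)U$,
$$U^T(\tilde T-T)=Z^T(D-I)\bar T-U^T(T-\bar T).$$
Each row of $\bar T$ is an orthogonal projection of the corresponding row of $T$, so its squared norm is at most $p_i\|T\|_F^2$. Apply (3) conditionally on $S$, and then Lemmas IV.5 and IV.2. The first term has mean zero, and
$$\mathbb E\|Z^T(D-I)\bar T\|_F^2\le\frac{\|T\|_F^2}b\,\mathbb E\|Z\|_F^2\le\frac{10K}b\mathcal R^2\le\frac{\epsilon\mathcal R^2}{144}.$$
The second term is deterministic and vanishes if $q=r$. Otherwise the columns of $T-\bar T$ are orthogonal to $V$, and Lemma IV.2 gives
$$\|U^T(T-\bar T)\|_F^2\le\sigma_{q+1}^2\|(I-VV^T)U\|_F^2\le\frac{2R}q\mathcal R^2\le\frac{\epsilon\mathcal R^2}{144}.$$
The cross term has mean zero, so the two bounds add. ∎

**Theorem IV.7 (main theorem).** Let $T$ be any matrix of rank at least $R$. Algorithm 1 uses $s=O(LK/\epsilon)$ rows, chosen from $T$ alone, and has the following guarantees.

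**(a)** Let $L=\lceil2\log_2(1/\delta)\rceil$, so that $s=O(K\ln(1/\delta)/\epsilon)$. For every fixed $W\in\mathbb R^{m\times R}$, the update is $\epsilon$-accurate with probability at least $1-\delta$.

**(b)** Fix nonzero subspaces $E_j\subseteq\mathbb R^{n_j}$ for $j\ne k$, possibly the whole spaces, and put $d=R\sum_{j\ne k}\dim E_j$. Let
$$L\ge64\big(d\ln(2048NR)+\ln(2R/\delta)\big).$$
With probability at least $1-\delta$, the update is $\epsilon$-accurate simultaneously for all KRPs $W=\bigodot_{j\ne k}F_j$ in which the $R$ columns of each $F_j$ lie in $E_j$.

*Proof.* We have $\|F_{(l)}-F_{opt}\|_W=\|U^T(\tilde T_l-T)\|_F$. Part (a) follows from Lemmas IV.6 and II.2.

For (b), let $\chi_l(W)$ be the indicator of the inequality $\|U^T(\tilde T_l-T)\|_F^2>\epsilon\mathcal R^2/9$. Lemma IV.6 gives $\mathbb E\chi_l(W)\le1/8$. By Lemma II.2, it suffices to bound the probability of the event $\mathcal A$ that $\sum_l\chi_l(W)\ge L/2$ for some admissible $W$. The probability space is finite, so no measurability issue arises. We may ignore $W=0$, for which every $\chi_l$ vanishes.

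*Symmetrization.* Draw $L$ further independent surrogates, with indicators $\chi'_l$. On $\mathcal A$, choose a witness $W$ using the first list only. By Markov's inequality, $\sum_l\chi_l'(W)\le L/4$ with conditional probability at least $1/2$. Hence
$$\Pr[\mathcal A]\le2\Pr\Big[\exists W:\ \sum_l\xi_l\big(\chi_l(W)-\chi_l'(W)\big)\ge L/4\Big]. \tag{6}$$
Here the $\xi_l$ are independent uniform signs. They can be inserted because swapping the $l$th surrogates of the two lists preserves the joint law.

*Counting.* Fix all $2L$ surrogates. The indicators depend on $W$ only through its range. A maximal independent set of columns of $W$ is again a KRP, so we may assume that $W$ has $R'$ independent columns for some $1\le R'\le R$. Its entries are polynomials of degree $N-1$ in at most $d$ coordinates of the factors.

Write $H=W^TW$, so that $\det H>0$ and $UU^T=W\operatorname{adj}(H)W^T/\det H$. The indicator belonging to a surrogate $\tilde T$ equals one exactly when
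$$\operatorname{tr}\Big(\operatorname{adj}(H)\,W^T\big[(\tilde T-T)(\tilde T-T)^T+\tfrac\epsilon9TT^T\big]W\Big)-\tfrac\epsilon9\|T\|_F^2\det H>0.$$
The left side is a polynomial of degree at most $2NR$. Apply Warren's bound for each $R'$, and use $ey\le e^y$ with $y=L/(64d)$. As $W$ varies, the vector of all $2L$ indicators takes at most
$$R\,(32eNRL/d)^d\le R\,(2048NR)^de^{L/64}$$
values.

For each value, Hoeffding's inequality bounds by $e^{-L/32}$ the probability that the signed sum in (6) reaches $L/4$. Therefore $\Pr[\mathcal A]\le2R(2048NR)^de^{-L/64}\le\delta$. ∎

The subspaces in part (b) let us remove the mode sizes from the bound, because the iterates never leave certain subspaces determined in advance.

**Proposition IV.8.** Suppose every unfolding of $\mathcal T$ has rank at least $R$. Let $K_k$ and $q_k$ be the values of $K$ and $q$ for mode $k$, and let $\bar q=\max_kq_k$. Fix arbitrary starting factors. With
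$$s_k=O\Big(\frac{K_k}\epsilon\Big(NR\bar q\ln(NR)+\ln\frac1\delta\Big)\Big)$$
rows stored for mode $k$, with probability at least $1-\delta$ every update of Algorithm 1 is $\epsilon$-accurate for the original tensor, however many updates are made. Here $\bar q=O(R/\epsilon)$ always, and $\bar q=R$ if all unfoldings have rank $R$.

*Proof.* Let $E_j$ be spanned by the columns of the starting factor $F_j$ and the top $q_j$ right singular vectors of the matrix $T$ for mode $j$. This subspace does not depend on the sample, and $\dim E_j\le2\bar q$.

By (4), the rows of every mode-$j$ surrogate lie in $E_j$. An update has the form $\tilde T_l^T(W^\dagger)^T$, so its columns lie in $E_j$ as well, and they stay there if rescaled. Every KRP met by the algorithm is therefore covered by Theorem IV.7(b) with $d\le2NR\bar q$. Apply that theorem with failure probability $\delta/N$ in each mode. ∎

No assumption is made on the convergence, coherence or conditioning of the iterates.

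### C. Optimality

A *target-only scheme with $s$ rows* chooses a set $\mathcal I\subseteq[m]$ of at most $s$ indices from $T$ and a random seed. Given $W$, it returns an arbitrary function of $T$, the seed, $W^TW$ and the rows of $W$ indexed by $\mathcal I$. This class contains the method of [1] and both of our methods. The scheme may keep all of $T$, which only strengthens the lower bound.

**Theorem IV.9.** Let $\sigma_1\ge\dots\ge\sigma_r>0$ with $r\ge R$, and let $\epsilon\le\sigma_r^2/(9\lambda)$. There is an order-three tensor of CP rank $r$, with an unfolding $T$ having these singular values, for which the following holds. Any target-only scheme that is $\epsilon$-accurate with probability at least $1-\delta$ for each fixed KRP with $R$ columns satisfies
$$s\ge\frac K{16\epsilon}.$$
If $r=R$, the condition on $\epsilon$ reads $\epsilon\le1/9$, and the scheme also satisfies
$$s\ge\frac K{9\epsilon}\ln\frac1{2\delta}.$$

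*Proof.* Put $g_a=\lfloor\sigma_a^2/(3\epsilon\lambda)\rfloor\ge3$ and $G=\sum_ag_a$. Since $\lfloor x\rfloor\ge3x/4$ for $x\ge3$, we have $G\ge K/(4\epsilon)$. Let $M\ge3K\ln(1/\delta)/\epsilon$ be a common multiple of the $g_a$. We may assume $s\le M/3$, as otherwise both bounds hold. Take
$$T=\sum_{a=1}^r\sigma_a\big(e_a\otimes\mathbf 1_M/\sqrt M\big)e_a^T.$$
Its rows form $r$ blocks of size $M$.

*A random design.* Let $h$ attain the minimum in (2), and put $j=R-h$. Partition each block $a$ uniformly at random into $g_a$ equal cells. Choose $j$ distinct cells $J_1,\dots,J_j$ uniformly among all $G$ cells, and choose independent uniform signs $\xi_t$. The columns of $W$ are

* the $j$ vectors $\xi_t\mathbf 1_{J_t}$, and
* for each $a\le h$, the indicator of block $a$ with the chosen cells removed.

Each column has the form $e_a\otimes y$, so $W$ is a KRP. The supports are disjoint, so $W^TW$ does not depend on the signs. The range of $W$ contains the first $h$ columns of $T$, whence $\mathcal R^2\le\tau_h=j\lambda$.

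*Unseen signs.* Fix the seed, and hence $\mathcal I$. Let $\mathcal M$ be the event that at least $j/2$ of the chosen cells avoid $\mathcal I$. On $\mathcal M$, form $W'$ by flipping the signs of all chosen cells that avoid $\mathcal I$. The scheme returns the same answer for $W$ and $W'$, and $\|\cdot\|_W=\|\cdot\|_{W'}$.

A flipped cell in block $a$ contributes $4\sigma_a^2/g_a\ge12\epsilon\lambda$ to the squared distance between the two optimal solutions. That squared distance is therefore at least $6\epsilon j\lambda$. An answer that is $\epsilon$-accurate for both designs would make it at most $4\epsilon j\lambda$. Since the flip preserves the distribution of the signs, the scheme fails with probability at least $\Pr[\mathcal M]/2$. The estimates of $\Pr[\mathcal M]$ below hold for every seed.

*First bound.* At most $s$ cells meet $\mathcal I$, so the expected number of chosen cells meeting it is at most $js/G$. By Markov's inequality, $\Pr[\mathcal M]\ge1-2s/G$. Since $\delta\le1/4$, this forces $s\ge G/4\ge K/(16\epsilon)$.

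*Second bound.* If $r=R$, take $h=R-1$, so that $j=1$. Let $s_a$ be the number of indices of $\mathcal I$ in block $a$. Given that $J_1$ lies in block $a$, it avoids $\mathcal I$ with probability
$$\prod_{i=0}^{s_a-1}\Big(1-\frac{M/g_a}{M-i}\Big)\ge\Big(1-\frac3{2g_a}\Big)^{s_a}\ge8^{-s_a/g_a},$$
where we used $1-x\ge4^{-x}$ on $[0,1/2]$. By Jensen's inequality,
$$\Pr[\mathcal M]\ge\sum_a\frac{g_a}G8^{-s_a/g_a}\ge8^{-s/G}.$$
Thus $2\delta\ge8^{-s/G}$, and the claim follows from $4\ln8<9$. ∎

## V. Analytical Examples

We report no numerical experiments. The following examples can be checked exactly.

**The coherence bound can exceed $m$ for every target.** Some row has $l_i(W^*)\le R/m$. The vector $e_i$ is a Kronecker product, so it can be a column of a KRP $W$. Then $\gamma\ge m/R$, and Theorem IV.1 asks for more than $m$ rows. The value of $K$ is unaffected by the choice of $W$.

**The usual sketched solution cannot avoid $\gamma$.** Let $R=1$ and $T=\mathbf 1_m$, so that $K=1$. Any selection of $s$ rows based on $T$ contains some index $i$ with probability at most $s/m$. Take $W=\mathbf 1_m+2\sqrt m\,e_i$, for which $\gamma\le m$. If row $i$ is missed, the sketched solution is $F=1$ for any positive row weights. Its loss is $4m$, while $\mathcal R^2\le m$. That solver therefore needs $s\ge(1-\delta)m\ge(1-\delta)\gamma$, whereas Algorithm 1 needs $O(\ln(1/\delta)/\epsilon)$ rows.

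**Collinear factors.** Consider the noiseless version of the synthetic tensors in [1]. The factor columns are unit vectors with pairwise inner product $c\in[0,1)$, and the weights lie in $[0.2,0.8]$. The Gram matrices of a factor and of a KRP have smallest eigenvalues at least $1-c$ and $1-c^{N-1}$. Hence
$$K\le\frac{16R\,\big(1+(R-1)c^N\big)}{(1-c)(1-c^{N-1})}.$$
This bound does not depend on the mode sizes and does not grow with the order.

## VI. Conclusion and Future

We have shown that the cost of sampling from the target is governed by its spectrum, through $K$, and need not depend on the coherence of the iterates. For every spectrum of rank $R$ and $\epsilon\le1/9$, the worst-case number of rows for one subproblem is $\Theta(K\ln(1/\delta)/\epsilon)$. One sample per mode, whose size depends on the tensor only through $K$ and $N$, supports an entire ALS run.

Some limitations remain. The coherence-free bounds need $\operatorname{rank}T\ge R$, and this cannot be dropped for target-only schemes. For $T=\mathbf 1_m$ and $W=[\mathbf 1_m-e_i,\ \pm e_i]$, the residual is zero and the sign is invisible unless row $i$ is read, so $s\ge(1-2\delta)m$. Our guarantees concern the accuracy of each update and do not assert that ALS converges to a best decomposition. The constants are not optimized. Finally, we do not know whether the factor $NR\bar q\ln(NR)$ paid for reusing the sample can be reduced.
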